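# Among Weighted Averages, Only Exponential Smoothing Can Guarantee a List-Price Policy for Loss-Averse Customers

Claude

*Autonomous unpublished manuscript*

We ask how far the results of Chen, Hu, Shum and Zhang (2016) on joint inventory and pricing extend when the reference price is an arbitrary fixed weighted average of past prices. Their base-stock theorem extends to all weights under a bound on loss aversion. Their steady-state theorem extends to all aperiodic weights with finite mean lag. Their list-price theorem extends to no weights other than exponential ones. For strictly loss-averse customers and any non-exponential weights, we construct a finite-horizon instance in which more inventory strictly raises the optimal price. The instance has linear holding and backlogging costs and independent, time-varying demand noise. If the weights decrease with the lag, the rise can be nearly half of the price range, however close the weights are to exponential. For loss-neutral customers and weights that count the latest price, exponential smoothing is again the only rule that guarantees a list-price policy at all demand sensitivities.

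## 1. Introduction

The standard advice to a firm that controls both price and stock is to follow a *base-stock list-price* policy (Federgruen and Heching 1999). The firm replenishes up to a target and never charges more because it holds more. Chen, Hu, Shum and Zhang (2016), hereafter CHSZ, study this policy when loss-averse customers compare the price with a *reference price* formed from past prices. They give conditions for its optimality and show that prices settle at a steady state. Related models appear in Gimpl-Heersink (2008) and Güler et al. (2014).

These works form the reference price by exponential smoothing, which compresses the price history into one number. Other rules have been studied for pricing without inventory. Examples are the peak-end rule (Nasiry and Popescu 2011), the running average of all past prices (Agrawal and Tang 2024), and the updating mechanisms of den Boer and Keskin (2022). We know of no work that determines which rules support the base-stock list-price structure. Is exponential smoothing only a convenience, or do the conclusions depend on it?

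We answer this question for all fixed weighted averages of past prices, which we call *memories*. Our main result is that, for strictly loss-averse customers, **every non-exponential memory admits an instance in which the optimal price strictly increases with inventory**. This holds for every price sensitivity, every positive degree of loss aversion and every positive discount factor. Shape conditions such as convex, log-convex or completely monotone weights therefore cannot rescue the list-price policy, and neither can closeness to exponential weights. We also prove a version for loss-neutral customers.

By contrast, base-stock ordering is optimal for every memory under a bound on loss aversion that is weaker than Assumption 1 of CHSZ. The steady-state results of Popescu and Wu (2007) and CHSZ carry over, in this demand model, to every aperiodic memory with finite mean lag.

Our base-stock proof adapts the transformation technique of CHSZ. The counterexamples start from a desired policy and design costs that make it optimal, in the spirit of Boldrin and Montrucchio (1986). The new step is a cancellation argument that magnifies any departure from exponential weights. A related gap between concavity and monotonicity occurs in optimal trade execution (Alfonsi et al. 2012), although there convex decreasing kernels suffice for monotone strategies.

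Section 2 sets up the model, Section 3 states the results and Section 4 concludes. Proofs are in the appendix.

## 2. The Model

We use the model of CHSZ with a general reference price. A *memory* is a sequence $w=(w_k)_{k\ge1}$ of non-negative numbers with sum 1. The reference price in period $t$ is
$$r_t=\sum_{k\ge1}w_k\,p_{t-k}.$$
Write $\bar w_k=\sum_{j>k}w_j$. The memory is *fading* if $w_1\ge w_2\ge\cdots$. It is *exponential* if $w_k=(1-\alpha)\alpha^{k-1}$ for some $\alpha\in[0,1)$, which is the case treated by CHSZ.

All prices, including those before period 1, lie in $[\underline p,\overline p]$, where $\underline p$ is at least the unit cost $c\ge0$. Demand is $d_t+\varepsilon_t$, with
$$d_t=B-Ap_t+\eta(r_t-p_t),\qquad \eta(z)=\min\{\eta^+z,\ \eta^-z\},$$
where $A>0$ and $0\le\eta^+\le\eta^-$. Customers are *strictly loss averse* if $\eta^+<\eta^-$ and *loss neutral* otherwise. The $\varepsilon_t$ are independent with mean zero, and demand is non-negative for all $p_t,r_t\in[\underline p,\overline p]$.

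Orders arrive at once and shortages are backlogged. Let $x$ be the starting inventory, $y$ the expected ending inventory, $\mathbf p=(p_{t-1},p_{t-2},\dots)$ the price history, and $\gamma\in(0,1]$ the discount factor. Net of the value $cx$ of the stock, the optimal profit satisfies $v_{T+1}=0$ and
$$v_t(x,\mathbf p)=\max_{y+d\ge x,\ \ p\in[\underline p,\overline p]}\ (p-c)d-\mathbb Eh(y-\varepsilon_t)+\gamma\,\mathbb Ev_{t+1}\big(y-\varepsilon_t,(p,\mathbf p)\big).\tag{1}$$
As in CHSZ, $h$ is the holding and backlogging cost including the cost of capital. It is convex, tends to infinity in both directions, and has finite expectations in (1).

We call $(A,\eta^+,\eta^-,\gamma)$ a *market* and $(T,B,c,\underline p,\overline p,h,(\varepsilon_t))$ an *instance*. A memory has the *list-price property* in a market if, for every instance and initial history, an optimal first-period price can be chosen weakly decreasing in $x$. This covers later periods too, since each is the first period of a shorter instance.

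A *price reversal* is an instance, an initial history and two levels $x<x'$ such that every optimal first-period price at $x'$ exceeds every optimal first-period price at $x$. Its *size* is the smallest such difference divided by $\overline p-\underline p$. A reversal rules out a list-price policy however ties are broken.

## 3. Main results

We begin with ordering. CHSZ obtain concavity by subtracting a multiple of $r_t^2$ from the value function. For a general memory, we subtract a weighted sum of squared past prices instead.

**Theorem 1 (Base-stock Policy for Every Memory).** *Suppose $\eta^--\eta^+\le4A$. For every memory, instance, period and history, there are a level $s$ and a price $p$ with the following property. If $x\le s$, it is optimal to order up to $s$ and charge $p$. If $x>s$, it is optimal not to order.*

Pricing above the base-stock level behaves differently, even in a small deterministic problem.

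**Example 1.** Let $w_1=w_2=1/2$, $A=1$, $\eta^\pm=2$, $\gamma=1$, $T=3$, $c=0$, $B=880$ and $\varepsilon_t=0$, so that $d_t=880-3p_t+p_{t-1}+p_{t-2}$. Prices lie in $[192,193]$, all past prices equal 193, and $h(I)=50|I|+50(I-686)^+$. For $x=2062+\theta$ with $\theta\in[0,1]$, the unique optimal prices are
$$(p_1,p_2,p_3)=(192+\theta,\ 193-\theta,\ 193).$$
Thus the first price climbs from its lower to its upper bound as inventory grows.

To check this, note that total revenue is strictly concave in the prices. Without orders, the demands are $(690-3\theta,\ 686+4\theta,\ 686)$ and the ending inventories are $(1372+4\theta,\ 686,\ 0)$. Give the ordering constraints the multipliers $\mu=(200+14\theta,\ 100+14\theta,\ 35\theta)$, and put $\mu_4=0$. Then $\mu_t-\mu_{t+1}\in\partial h(y_t)$, and the price gradient of the Lagrangian is $(0,\ 0,\ 107-105\theta)$. These are the Karush–Kuhn–Tucker conditions.

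In the example, the kinks of $h$ fix demand in period 3, so a rise in $p_1$ must be offset by an equal cut in $p_2$. The combined move sells more, and an overstocked firm therefore makes it. To generalize, we need to know which rates of exchange between $p_1$ and $p_2$ the future can impose.

Normalize prices to $[0,1]$ and put $\beta=\eta^-/(A+\eta^-)$. A *schedule* consists of integers $2\le\sigma<T$ and a mode for each period $3,\dots,T$. Periods $3,\dots,\sigma$, if there are any, use the first two modes below. Periods $\sigma+1,\dots,T$ use the last three. The match mode is allowed only when $\eta^+<\eta^-$.

| Mode | Price $p_t$ | $\kappa_t=\mathrm dp_t/\mathrm dr_t$ | $\phi_t=\mathrm dd_t/\mathrm dr_t$ |
|---|---|---|---|
| restock | $1$ | $0$ | $\eta^-$ |
| steady | $\beta r_t+1-\beta$ | $\beta$ | $0$ |
| ceiling | $1$ | $0$ | $\eta^-$ |
| floor | $0$ | $0$ | $\eta^+$ |
| match | $r_t$ | $1$ | $-A$ |

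Given the initial history, a schedule turns each $(p_1,p_2)\in[0,1]^2$ into a feasible price path that is affine in $(p_1,p_2)$. The gradients $\mathbf a_t$ of $p_t$ and $\mathbf g_t$ of $r_t$ satisfy
$$\mathbf a_1=(1,0),\quad \mathbf a_2=(0,1),\quad \mathbf g_t=\sum_{s=1}^{t-1}w_{t-s}\mathbf a_s,\quad \mathbf a_t=\kappa_t\mathbf g_t\quad(t\ge3).\tag{2}$$
Total expected demand after period $\sigma$ is also affine, with gradient
$$\mathbf L=(L_1,L_2)=\sum_{t=\sigma+1}^T\phi_t\mathbf g_t .$$
A ratio $\rho$ is *attainable* if some schedule has $L_2\ne0$ and $L_1/L_2=\rho$. The critical ratio is
$$\rho^*=\frac{A+\eta^+-\eta^-w_1}{A+\eta^-}.$$

**Proposition 1 (From Schedules to Reversals).** *If some $\rho\ge0$ with $\rho>\rho^*$ is attainable, then there are price reversals of size arbitrarily close to $1/(1+\rho)$. They have linear holding and backlogging costs, finitely supported noise, and a constant initial history.*

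Under exponential memory every $\mathbf g_t$ is a multiple of $(\alpha,1)$, so only the ratio $\alpha$ is attainable. Under any other memory the $\mathbf g_t$ point in at least two directions. Higher past prices raise demand in ceiling periods and lower it in match periods. By making these effects nearly cancel, we can turn a small difference in direction into a large ratio.

**Proposition 2 (Attainable Ratios).** *Suppose $\eta^->0$ and $\rho^*<1$.*

*(a) If $w_{k+1}>\rho^*w_k$ for some $k$, then some $\rho\ge0$ with $\rho>\rho^*$ is attainable. If $w$ is fading, one can take $\rho\le1$.*

*(b) If $w_{k+1}\le\rho^*w_k$ for all $k$, $w$ is not exponential, and $\eta^+<\eta^-$, then every number greater than 1 is a limit of attainable ratios.*

The two propositions yield our main result.

**Theorem 2 (List-price Policy Requires Exponential Memory).** *Fix any market with $\eta^+<\eta^-$ and any non-exponential memory. There is a price reversal with linear holding and backlogging costs, finitely supported noise, and a constant initial history. If the memory is fading, the size of the reversal can exceed any given number below $1/2$.*

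*Moreover, when $0<\eta^--\eta^+\le Aw_1$, a memory has the list-price property if and only if it is exponential.*

Theorem 2 leaves no room for an approximate version. Add an arbitrarily small amount of a second exponential to an exponential memory. The worst-case reversal is then still at least half of the price range, in the sense of a supremum.

The "if" direction is due to CHSZ (their Theorem 2), and one caution is needed in quoting it. They state it for $\eta^--\eta^+\le2(1-\alpha)A$. Since $\alpha>\rho^*$ exactly when $\eta^--\eta^+>(1-\alpha)A$, Proposition 1 shows that the factor 2 must be dropped. We use only the smaller range, and Lemma 1 in the appendix gives their argument in a form valid there.

Without loss aversion the match mode is unavailable, but exponential smoothing is still singled out.

**Theorem 3 (Loss-neutral Customers).** *Let $w_1>0$. In a market with $\eta^+=\eta^-=\eta>0$, there is a price reversal whenever*
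$$w_{k+1}>\Big(1-\frac{\eta w_1}{A+\eta}\Big)w_k\quad\text{for some }k.$$
*The memory $w$ has the list-price property in every loss-neutral market if and only if it is exponential.*

In particular, simple moving averages of two or more prices and power-law weights fail for every $\eta>0$.

Finally, we consider the long run. Put $\hat w=\sum_k\gamma^kw_k$, and let $R(\eta)$ be the point of $[\underline p,\overline p]$ nearest to
$$c+\frac{B-Ac}{2A+\eta(1-\hat w)}.$$

**Theorem 4 (Steady State for General Memory).** *Let the horizon be infinite, $\gamma<1$, the $\varepsilon_t$ identically distributed, and expected demand positive for all $p,r\in[\underline p,\overline p]$. Suppose $\sum_kkw_k<\infty$ and $\gcd\{k:w_k>0\}=1$. Then under any optimal policy, with probability 1, $y_t$ minimizes $\mathbb Eh(y-\varepsilon_t)$ for all large $t$, and $p_t$ and $r_t$ converge to a common limit in $[R(\eta^-),R(\eta^+)]$.*

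No upper bound on loss aversion is needed here. The limit is at most $R(0)$, the list price without reference effects. For a given minimizer of $\mathbb Eh(y-\varepsilon_t)$, the long-run base-stock level is accordingly at least its counterpart without reference effects. Both comparisons of CHSZ therefore persist.

## 4. Concluding Remarks

In this model, base-stock ordering and price convergence hold for broad classes of memories. The rule that more stock calls for a lower price can be guaranteed for strictly loss-averse customers only under exponential smoothing.

These are worst-case statements. The instances behind Theorem 2 use binding price bounds, a large market, and rare demand spikes whose distribution changes over time, all of which the model of CHSZ allows. Their horizon may be long when the memory is close to exponential. Example 1 shows that reversals also occur without noise, but we do not know whether identically distributed noise suffices for every non-exponential memory. We also leave open the exact set of memories that have the list-price property in one fixed loss-neutral market.

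## Appendix: Proofs

Throughout, $z_t=r_t-p_t$. We also use the renewal sequence $U_0=1$, $U_j=\sum_{k=1}^jw_kU_{j-k}$, with partial sums $S_j=U_0+\dots+U_j$ and $S_j=0$ for $j<0$. The number $U_j$ is the probability that a random walk with step distribution $w$ visits $j$. Hence $0\le U_j\le1$ and $S_j\to\infty$.

### Proof of Theorem 1

Let $\lambda=(\eta^++\eta^-)/4$, $\Lambda_{T+1}=0$ and
$$\Lambda_t(\mathbf p)=\lambda\sum_{k\ge1}(w_k+\dots+w_{k+T-t})\,p_{t-k}^2 .$$
The function $v_t-\Lambda_t$ satisfies (1) with $(p-c)d$ replaced by $\pi_t=(p-c)d-\Lambda_t(\mathbf p)+\gamma\Lambda_{t+1}(p,\mathbf p)$. Since
$$\Lambda_t(\mathbf p)-\Lambda_{t+1}(p,\mathbf p)=\lambda\Big[\sum_kw_kp_{t-k}^2-(1-\bar w_{T-t})p^2\Big],$$
we have
$$\pi_t=\big[(p-c)d+\lambda(p^2-r^2)\big]-\lambda\sum_kw_k(p_{t-k}-r)^2-\lambda\bar w_{T-t}\,p^2-(1-\gamma)\Lambda_{t+1}.$$

The subtracted terms are convex in $(p,\mathbf p)$. As $p\ge c$, the bracket is the minimum of two quadratics with second-order parts $-Ap^2+(\eta^\pm-2\lambda)pz-\lambda z^2$. Both are concave, because
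$$(\eta^\pm-2\lambda)^2=(\eta^--\eta^+)^2/4\le A(\eta^--\eta^+)\le4A\lambda .$$
So $\pi_t$ is concave. The constraint $y+d\ge x$ defines a convex set because $d$ is concave. By induction, $v_t-\Lambda_t$ is concave in $(x,\mathbf p)$, and the objective in (1) is concave in $(y,p)$.

Let $(y^*,p^*)$ maximize this objective without the constraint $y+d\ge x$, and let $s$ be the corresponding value of $y+d$. For $x\le s$ this pair is feasible and hence optimal. For $x>s$, move from any optimal pair toward $(y^*,p^*)$ until $y+d=x$. By concavity the objective does not fall. □

### Proof of Proposition 1

Take $c=\underline p=0$ and $\overline p=1$, and fix a schedule with ratio $\rho$. Let all past prices equal $\bar\theta=1/(1+\rho)$. Put $e_t=-Ap_t+\eta(z_t)$, so that $d_t=B+e_t$ and $|e_t|\le A+\eta^-$.

We first produce a reversal in the deterministic problem
$$\max\ \sum_{t=1}^T\gamma^{t-1}\big[p_t-H_t(u_t)\big]\quad\text{subject to}\quad o_t:=u_t+e_t-u_{t-1}\ge0,\quad p_t\in[0,1].\tag{3}$$
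Here $u_t$ is inventory, $u_0$ is given, and the costs $H_t$ will be chosen. We then approximate (3) by instances of (1).

*Step 1: target paths.* For $\theta\in[0,\bar\theta]$, set $p_1=\bar\theta-\theta$ and $p_2=\bar\theta+\rho\theta$, and follow the schedule afterwards. Both prices lie in $[0,1]$. Also $z_1=\theta\ge0$ and $z_2=-(w_1+\rho)\theta\le0$. Start from
$$u_0(\theta)=e_1+e_2=-2A\bar\theta-(A+\eta^-)(\rho-\rho^*)\theta,\tag{4}$$
which is strictly decreasing in $\theta$.

Let $u_t=u_{t-1}+A+\eta^-$ in restock periods, and $u_t=u_{t-1}-e_t$ in all other periods. This path is feasible for (3). We have $u_2=0$, and $e_t=-A$ in steady periods. The sum $\sum_{t>\sigma}e_t$ does not depend on $\theta$, because $\mathbf L\cdot(-1,\rho)=0$.

Let $I_t=[\underline u_t,\overline u_t]$ be the range of $u_t$ as $\theta$ varies. Then $I_2,\dots,I_\sigma$ and $I_T$ are single points.

*Step 2: costs.* Choose $\eta_t=\eta^+$ in period 1 and in floor periods, $\eta_t=(\eta^++\eta^-)/2$ in match periods, and $\eta_t=\eta^-$ otherwise. Then $\eta_tz_t\ge\eta(z_t)$ always, with equality on the target paths.

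Working backward from $T$, we choose $m_t\ge0$ and define
$$\nu_t=1-(A+\eta_t)m_t+\sum_{k=1}^{T-t}\gamma^kw_k\eta_{t+k}m_{t+k}.$$
In restock periods take $m_t=0$, so that $\nu_t\ge1$. In the remaining periods choose $m_t$ so that $\nu_t=1/2$ in ceiling periods, $\nu_t=-1/2$ in floor periods, and $\nu_t=0$ otherwise. These choices give $m_t>0$.

Let $m_{T+1}=0$ and $\mu_t=m_t-\gamma m_{t+1}$, fix $K>\max\{0,\mu_1,\dots,\mu_T\}$, and set
$$H_t(u)=Ku+(K-\mu_t)(\overline u_t-u)^++(\underline u_t-u)^+ .$$
The set of minimizers of $H_t(u)-\mu_tu$ is exactly $I_t$.

*Step 3: the target is the unique optimum of (3) from $u_0(\theta)$.* Summation by parts gives
$$\sum_t\gamma^{t-1}\mu_tu_t=m_1u_0+\sum_t\gamma^{t-1}m_t(o_t-e_t).$$
Hence, up to a term independent of the decisions, the objective of (3) equals
$$\sum_t\gamma^{t-1}\Big\{\nu_tp_t-m_t\big[\eta_tz_t-\eta(z_t)\big]-m_to_t-\big[H_t(u_t)-\mu_tu_t\big]\Big\}.$$
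The target path maximizes each of the four terms in every period. It is therefore optimal, and every optimal solution also maximizes each term.

So in any optimal solution $u_t\in I_t$ for all $t$, while $o_t=0$ and $\eta(z_t)=\eta_tz_t$ outside restock periods. Such a solution follows the schedule:

- In restock, ceiling and floor periods, the sign of $\nu_t$ forces the scheduled price.
- In match periods, $\eta^+<\eta_t<\eta^-$ forces $z_t=0$.
- In steady periods, $e_t=u_{t-1}-u_t=-A$. This forces the scheduled price, since $e_t$ is strictly decreasing in $p_t$.

Furthermore, $\sum_{t>\sigma}e_t=u_\sigma-u_T$ takes its target value. As $L_2\ne0$, it follows that $(p_1,p_2)=(\bar\theta-\theta',\ \bar\theta+\rho\theta')$ for some real $\theta'$. Because $\eta(z_t)=\eta_tz_t$ for $t=1,2$, the sum $e_1+e_2$ is the right side of (4) at $\theta'$. This sum also equals $u_0-u_2=u_0(\theta)$. Hence $\theta'=\theta$.

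*Step 4: instances of (1).* For large $N$, let $B=N$ and
$$h(I)=N\big[KI+N^2(-I)^+\big].$$
This is a linear holding and backlogging cost, and $h\ge0$.

Set $\ell_T=N$, and for $t=T,\dots,1$ define independent *spikes*
$$\xi_t=\begin{cases}\ell_t+\overline u_t&\text{with probability }(K-\mu_t)/N^2,\\ \ell_t+\underline u_t&\text{with probability }1/N^2,\\ 0&\text{otherwise,}\end{cases}\qquad \ell_{t-1}=\ell_t+N-\mathbb E\xi_t .$$
The two probabilities add if $\underline u_t=\overline u_t$. Let $\varepsilon_t=\xi_t-\mathbb E\xi_t$. Then $\mathbb E\xi_t=O(1/N)$ and $\ell_t=(T+1-t)N+O(1/N)$. So spikes and demands are non-negative for large $N$. The instance does not depend on $\theta$.

Start from $x=\ell_0+u_0(\theta)$, and write $u_t=y_t+\mathbb E\xi_t-\ell_t$. The ending inventory in period $t$ is $\ell_t+u_t-\xi_t$. With $\xi_0=0$, the ordering constraint becomes
$$u_t+e_t\ge u_{t-1}-\xi_{t-1}.\tag{5}$$
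Divide the expected profit of period $t$ by $N$ and add the constant $K(\ell_t-\mathbb E\xi_t)$. This does not change the optimal policies. The normalized profit is always at most $O(N)$. When $\ell_t+u_t\ge0$, it equals
$$p_t-H_t(u_t)+p_te_t/N.\tag{6}$$

Let $V$ be the optimal value of (3). By (5), the target path is feasible whatever spikes occur. So the optimal normalized profit is at least $V-O(1/N)$.

Now take any optimal policy, and let $(p^N,u^N)$ be its decisions along the history without spikes. By (5) these are feasible for (3). In particular $u^N_t\ge u_0(\theta)-T(A+\eta^-)$, so (6) applies for large $N$. Let $q_t^N=1-O(N^{-2})$ be the probability of no spike before period $t$. Periods after a spike contribute at most $O(N)\cdot O(N^{-2})$. Therefore
$$\sum_t\gamma^{t-1}q_t^N\big[p_t^N-H_t(u_t^N)\big]\ge V-O(1/N).$$
Since $H_t(u)\ge Ku$ and the $u_t^N$ are bounded below, they are bounded. Every limit point of $(p^N,u^N)$ is thus optimal for (3).

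By Step 3, $p_1^N\to\bar\theta-\theta$ for every choice of optimal policies. Apply this at $\theta=\bar\theta$ and at $\theta=0$. By (4) the second case has more inventory, and the two price limits are $0$ and $1/(1+\rho)$. □

### Proof of Proposition 2

(a) Let $\sigma=k+1$, and use the restock mode in periods $3,\dots,\sigma$. If $w_k>0$, add one ceiling period. Then $\mathbf L=\eta^-(w_{k+1},w_k)$, whose ratio exceeds $\rho^*$ and is at most 1 for fading $w$.

If $w_k=0$, then $w_{k+1}>0$ and $w$ is not fading. Add two ceiling periods. Then $\mathbf L=\eta^-(w_{k+1}+w_{k+2},\ w_{k+1})$, whose ratio is at least $1>\rho^*$.

(b) Here $w$ is fading and has finite mean. As it is not exponential, its support is either infinite or $\{1,\dots,n\}$ with $n\ge2$. Fix $\rho>1$. It suffices to find schedules whose vectors $\mathbf L$ converge to a non-zero multiple of $(\rho,1)$.

*Infinite support.* Take $\sigma=2$. Use the ceiling mode in periods $3,\dots,M$, except possibly for one floor period $k+2$ with $k$ fixed. In these periods $\mathbf g_t=(w_{t-1},w_{t-2})$. As $M\to\infty$, their contribution to $\mathbf L$ tends to
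$$\mathbf L^0=\eta^-(\bar w_1,1)\qquad\text{or}\qquad \mathbf L^0=\eta^-(\bar w_1,1)-(\eta^--\eta^+)(w_{k+1},w_k),\tag{7}$$
according to whether the floor period is absent or present. Each such $\mathbf L^0$ is a non-zero, non-negative combination of the vectors $(w_{j+1},w_j)$. So $\rho L^0_2-L^0_1>0$.

Append $m+1$ match periods. By (2), $\mathbf g_{M+1+i}=\sum_{j=0}^iU_{i-j}(w_{M+j},w_{M-1+j})$ for $0\le i\le m$. These periods therefore contribute
$$-A\sum_{j\ge0}S_{m-j}\,(w_{M+j},w_{M-1+j})=-AS_m\,(\bar w_{M-1},\bar w_{M-2})+o(1).$$
The error is uniform in $m$, because $0\le S_m-S_{m-j}\le j$ and $\sum_jj\,w_{M-1+j}\to0$.

Pass to a subsequence of $M$ along which $\bar w_{M-1}/\bar w_{M-2}\to\chi\in[0,1]$. The sums $S_m$ increase from 1 to infinity in steps of at most 1, and $0<\bar w_{M-2}\to0$. So for any $\tau>0$ we can choose $m=m(M)$ with $AS_m\bar w_{M-2}\to\tau$. Then
$$\mathbf L\to\mathbf L^0-\tau(\chi,1).$$

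If every vector in (7) were a multiple of $(\chi,1)$, subtraction would give $w_{k+1}=\chi w_k$ for all $k$, and $w$ would be exponential. Choose $\mathbf L^0$ that is not such a multiple, and take $\tau=(\rho L^0_2-L^0_1)/(\rho-\chi)>0$. The limit is then a non-zero multiple of $(\rho,1)$.

*Support $\{1,\dots,n\}$.* Use the restock mode in periods $3,\dots,n$ and the steady mode in period $\sigma=n+1$. Then
$$\mathbf a:=\mathbf a_{n+1}=\beta(w_n,w_{n-1}).$$
Continue with $J\ge1$ rounds, each made of $n-1$ ceiling periods followed by one match period. Finish with $m$ more match periods.

By (2), the $k$th period of round $i=0,\dots,J-1$ has $\mathbf g=w_kw_n^i\,\mathbf a$. The one exception is the ceiling period $n+2$, which has the extra term $w_n\mathbf a_2$. The $j$th of the final match periods has $\mathbf g=U_jw_n^J\,\mathbf a$. Summing gives
$$\mathbf L=\eta^-(0,w_n)+\Big[(1-w_n^J)\,C_0-Aw_n^J(S_m-1)\Big]\mathbf a,\qquad C_0=\eta^--\frac{Aw_n}{1-w_n}.$$
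As $J\to\infty$, we can choose $m=m(J)$ so that the bracket tends to any given $C<C_0$. Take
$$C=-\frac{(A+\eta^-)\,w_n}{w_{n-1}-w_n/\rho}.$$
Since $0<w_{n-1}-w_n/\rho<1-w_n$, we do have $C<C_0$. The limit of $\mathbf L$ is $(C\beta w_n,\ \eta^-w_n+C\beta w_{n-1})$. Its first coordinate is non-zero and equals $\rho$ times the second. □

### Proofs of Theorems 2 and 3

We first treat exponential memory, using Theorem 1 of Chen, Hu and He (2013). Let $g$ be concave and supermodular on a closed convex sublattice $D\subseteq\mathbb R^n$, and let $M$ be a non-negative $2\times n$ matrix. That theorem states that $\xi\mapsto\max\{g(\zeta):M\zeta=\xi,\ \zeta\in D\}$ is concave and supermodular on $MD$. The argument below is that of CHSZ, with their three constraint rows replaced by two.

**Lemma 1.** *An exponential memory has the list-price property if $\eta^--\eta^+\le(1-\alpha)A$.*

*Proof.* The state is $(x,r)$, and we use $q=(1-\alpha)p+\alpha r$ as the decision. Since $(q^2-r^2)/(1-\alpha)=p^2-r^2-\alpha(p-r)^2$, the proof of Theorem 1 also works with $\Lambda=\lambda r^2/(1-\alpha)$ in every period. So the transformed revenue $\pi(r,q)$ is concave.

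It is also supermodular. Indeed, the one-sided derivative of $(1-\alpha)(p-c)d$ in $q$ is $d-(p-c)(A+\eta'(z))$. As $r$ increases with $q$ fixed, $d$ increases and the two non-negative factors decrease.

Put $b=(A+\eta^+)/(1-\alpha)$ and $\delta=(\eta^--\eta^+)/(1-\alpha)\le A$. Then
$$d=B-Ar+b(r-q)-\delta(q-r)^+ .$$
Let $f_t(X,r)=(v_t-\Lambda)(br-X,r)$, and suppose that $f_{t+1}$ is concave and supermodular, as it is for $t=T$. Then so is
$$W(Y,q)=\mathbb E\big[\gamma f_{t+1}(Y+\varepsilon_t,q)-h(bq-Y-\varepsilon_t)\big].$$
With $y=bq-Y$, the value $f_t(X,r)$ is the maximum of $\pi(r,q)+W(Y,q)$ subject to the price bounds and
$$Y+(A-\delta)r+\delta\zeta+\zeta'=X,\qquad \zeta\ge q,\quad \zeta\ge r,\quad \zeta'\ge-B.$$
The inequalities and price bounds define a closed convex sublattice in $(r,q,Y,\zeta,\zeta')$. The linear map from these variables to $(X,r)$ has non-negative coefficients. So $f_t$ is concave and supermodular, which completes the induction.

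For fixed $r$ and order-up-to level $s=y+d$, we have $Y=B+(b-A)r-s-\delta(q-r)^+$. Concavity and supermodularity of $W$ make the objective supermodular in $(-s,q)$. The constraint is $-s\le-x$. Hence the smallest optimal $q$, and with it the price, is decreasing in $x$ (Topkis 1998). □

For Theorem 2, $\eta^+<\eta^-$ implies $\eta^->0$ and $\rho^*<1$. A non-exponential memory falls under one of the two cases of Proposition 2. Each case gives an attainable $\rho\ge0$ with $\rho>\rho^*$. For fading $w$, it can be chosen below any given number greater than 1. Proposition 1 gives the reversal and its size. The last assertion follows from Lemma 1, since $w_1=1-\alpha$ for exponential memory.

For Theorem 3, we have $\rho^*=1-\eta w_1/(A+\eta)<1$, so the first assertion follows from Propositions 2(a) and 1. Next, the numbers $w_{k+1}-(1-w_1)w_k$ sum to zero over $k\ge1$, and they all vanish only if $w$ is exponential. For any other $w$, one of them is positive. The stated inequality then holds once $\eta/A$ is large enough. Lemma 1 gives the converse. □

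### Proof of Theorem 4

*Step 1: removing inventory.* This step follows CHSZ. Let $y^m$ be the largest minimizer of $\mathbb Eh(y-\varepsilon_t)$, and let $\underline d>0$ be the least expected demand. The value function is decreasing in $x$, so an optimal policy has $y_t\le\max\{y^m,\ x_t-d_t\}$. Thus
$$y_{t+1}\le\max\{y^m,\ y_t-(\underline d+\varepsilon_t)\}.$$
The variables $\underline d+\varepsilon_t$ are i.i.d. and non-negative with positive mean. So almost surely $y_t\le y^m$ in some period.

After that period, choosing $y^m$ forever is feasible along every price path. Almost surely, then, the optimal policy minimizes expected inventory cost in each later period, and its prices maximize $\sum_t\gamma^t(p_t-c)d_t$ from there on. Fix such a price path.

*Step 2: a convergence fact.* We claim that a bounded sequence $(f_t)_{t\in\mathbb Z}$ converges as $t\to\infty$ if
$$\delta_t:=\sum_kw_kf_{t-k}-f_t\ge0\quad\text{for all }t\ge t_0 .$$
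The sequence $E_t=\sum_{k\ge0}\bar w_kf_{t-k}$ is bounded, and $E_{t-1}-E_t=\delta_t$. So $\sum_{t\ge t_0}\delta_t<\infty$. For $t\ge t_0$,
$$f_t=\sum_{s=t_0}^tU_{t-s}b_s,\qquad b_s=\sum_{k>s-t_0}w_kf_{s-k}-\delta_s,$$
and $\sum_s|b_s|<\infty$. For aperiodic $w$, the renewal theorem of Erdős, Feller and Pollard (1949) gives $U_j\to1/\sum_kkw_k$. The claim follows by dominated convergence.

*Step 3: prices converge.* Suppose $P^-=\liminf p_t<\limsup p_t=P^+$. There is a sequence of periods with $p_t>r_t$ along which $p_t\to P^+$. Otherwise, for some $\ell<P^+$, the sequence $f_t=\max\{p_t,\ell\}$ would satisfy the hypothesis of Step 2, which would force $p_t\to P^+$.

In each of these periods the price can be lowered slightly, and doing so cannot be profitable. All margins are non-negative and $\eta(\cdot)$ has slope at most $\eta^-$, so
$$(A+\eta^-)(p_t-c)\le d_t+\eta^-\sum_k\gamma^kw_k(p_{t+k}-c).$$
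Using $d_t\le B-Ap_t$ and passing to the limit gives
$$[2A+\eta^-(1-\hat w)](P^+-c)\le B-Ac .$$
Symmetrically, raising the price in periods with $p_t<r_t$ and $p_t\to P^-$ gives
$$[2A+\eta^+(1-\hat w)](P^--c)\ge B-Ac .$$
Together these imply $P^+\le P^-$, a contradiction. So $p_t$ converges to some $P$, and so does $r_t$.

*Step 4: the limit.* Switching permanently to a feasible price $P+\epsilon$ in period $t$ cannot be profitable. Let $t\to\infty$, and use $(1-\gamma)\sum_{k\ge0}\gamma^k\bar w_k=1-\hat w$. This gives
$$(P+\epsilon-c)\big[B-A(P+\epsilon)+(1-\hat w)\,\eta(-\epsilon)\big]\le(P-c)(B-AP).$$
If $P<\overline p$, letting $\epsilon\downarrow0$ yields $P\ge R(\eta^-)$. If $P>\underline p$, letting $\epsilon\uparrow0$ yields $P\le R(\eta^+)$. Each inequality is immediate at the excluded endpoint. □
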